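# Lower bounds for metric polyhedra in planar graphs and for partitioning relaxations in series-parallel graphs

Claude

*Autonomous unpublished manuscript*

#### Abstract

Nguyen, Minoux and Nguyen gave linear-size extended formulations for the metric cone $\operatorname{MET}(G)$ and the metric polytope $\operatorname{METP}(G)$ of a series-parallel graph. They asked how far this extends towards planar graphs, and whether it extends to graph partitioning. We show that, for the square grid with $n$ nodes, every linear extended formulation of either polyhedron has $\Omega(n\log n)$ inequalities. The proof uses only the homogeneous cycle inequalities. It also applies to the cut cone of the grid, and to multicommodity flow feasibility with demands between adjacent nodes. It follows that a minor-closed class has linear-size formulations for its metric polyhedra if and only if it has bounded treewidth. For graph partitioning with knapsack constraints, we construct node-weighted trees and series-parallel graphs on which every linear extended formulation of the triangle relaxation has $\Omega(n^2)$ inequalities. This matches the known upper bound.

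KEY WORDS: metric polyhedra, cut cone, extended formulation, lower bound, planar graph, series-parallel graph, graph partitioning.

## 1 Introduction

Throughout the paper, $G=(V,E)$ is a simple undirected graph with $n$ nodes and $m$ edges. For $x\in\mathbb R^E$ and $F\subseteq E$ we write $x(F)=\sum_{e\in F}x_e$. For $S\subseteq V$, possibly empty, $\delta(S)$ is the set of edges with exactly one end in $S$, and its incidence vector is a *cut vector*. We put $[k]=\{1,\dots,k\}$ and $z_+=\max(z,0)$.

The *metric polytope* $\operatorname{METP}(G)$ consists of the vectors $x\in[0,1]^E$ that satisfy the cycle inequalities of Barahona and Mahjoub (1986),

$$x(F)-x(C\setminus F)\le |F|-1\qquad\text{for all cycles } C \text{ and all } F\subseteq C \text{ with } |F| \text{ odd}.\tag{1}$$

The *metric cone* $\operatorname{MET}(G)$, which we truncate by the unit cube as in Nguyen et al. (2017a), consists of the vectors $x\in[0,1]^E$ that satisfy the homogeneous ones,

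$$x_e-x(C\setminus\{e\})\le 0\qquad\text{for all cycles } C\text{ and all } e\in C.\tag{2}$$

In both definitions the chordless cycles suffice. Both polyhedra contain all cut vectors, and for planar $G$ the metric polytope is their convex hull (Barahona and Mahjoub (1986)).

An *extended formulation* of a polyhedron $Q$ is a system of linear equations and inequalities whose solution set has $Q$ as an affine image. Its *size* is its number of inequalities; variables and equations are not counted. The least possible size is denoted by $\operatorname{xc}(Q)$.

Barahona (1993) proved that $\operatorname{MET}(K_n)$ and $\operatorname{METP}(K_n)$ project onto $\operatorname{MET}(G)$ and $\operatorname{METP}(G)$, which gives formulations of size $O(n^3)$. Nguyen et al. (2017a) reduced the number of triangle inequalities to $O(nm)$; see also Lancia and Serafini (2011). They also obtained size $O(n)$ for series-parallel graphs. In their conclusion they ask for further classes of planar graphs with linear-size formulations. They also ask whether linear size is possible for graph partitioning in series-parallel graphs, where Nguyen et al. (2017b) give size $O(nm)$.

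There is some reason to hope for linear size in all planar graphs. The spanning tree polytope also has a standard formulation of size $O(nm)$, and Williams (2002) reduced it to $O(n)$ in the planar case; see also Aprile et al. (2021). The superpolynomial lower bounds for cut polytopes (Fiorini et al. (2015), Avis and Tiwary (2015)) concern nonplanar graphs. The recent lower bounds of Pelleriti and Pokutta (2026) for spanning tree polytopes reach sparse graphs through large clique minors. For the metric polyhedra of planar graphs, we know of no published superlinear lower bound.

In Section 2, we show that $\operatorname{MET}(G)$ and $\operatorname{METP}(G)$ require size $\Omega(n\log n)$ when $G$ is a square grid. The bound holds for arbitrary extended formulations, whether or not they are made of triangle inequalities. In Section 3, we deduce that bounded treewidth is exactly the condition for linear size in a minor-closed class. In Section 4, we answer the question on graph partitioning in the negative: with knapsack constraints and two different node weights, the triangle relaxation can require size $\Omega(n^2)$ on trees and on series-parallel graphs. Section 5 discusses the scope of these results.

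## 2 An $\Omega(n\log n)$ lower bound for $\operatorname{MET}(G)$ and $\operatorname{METP}(G)$ in planar graphs

This section is devoted to the following theorem, whose constants have not been optimized.

**Theorem 1** *Let $q\ge 2^{45}$ be an integer and let $G$ have the $5q\times5q$ grid as a minor. Let $Q\subseteq\mathbb R^E$ be a polyhedron that contains all cut vectors of $G$ and satisfies inequalities (2). Then*

$$\operatorname{xc}(Q)\ \ge\ \frac{q^2\log_2 q}{30}.$$

*In particular, if $G$ is the square grid with $n$ nodes, then $\operatorname{MET}(G)$, $\operatorname{METP}(G)$ and the cone generated by the cut vectors all require size $\Omega(n\log n)$.*

The proof needs four lemmas. The first is the rectangle covering bound of Yannakakis (1991), see also Fiorini et al. (2013), in the form that we use.

**Lemma 1** *Let $Q$ be a polyhedron and $T$ a finite set. For each $t\in T$, let $h_t$ be an affine function whose minimum over $Q$ is $0$, and let $x^t\in Q$ satisfy $h_t(x^t)>0$. Call $R\subseteq T$* compatible *if $h_t(x^{t'})>0$ for all $t,t'\in R$. Then $T$ is the union of $\operatorname{xc}(Q)$ compatible sets.*

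**Proof:** Write $Q=\pi(Q')$, where $\pi$ is affine and $Q'$ is defined in an affine space $A$ by inequalities $g_j\ge0$, $j\in[\operatorname{xc}(Q)]$. By linear programming duality, $h_t\circ\pi=\sum_j\lambda_{tj}g_j$ on $A$ for some $\lambda_{tj}\ge0$. Choose $y^t\in Q'$ with $\pi(y^t)=x^t$. Then

$$h_t(x^{t'})=\sum_j\lambda_{tj}\,g_j(y^{t'}),$$

and all terms are nonnegative. Hence the sets $R_j=\{t:\lambda_{tj}>0,\ g_j(y^t)>0\}$ are compatible. They cover $T$ because $h_t(x^t)>0$. ∎

We shall associate cycle inequalities with points, and cuts with lines, of a finite configuration in the plane. When a line passes through a point, the cut will contain the edge $e$ of the inequality (2). The slope of the line will decide which end of $e$ lies in $S$. We first construct the configuration, and then transfer it to the grid.

Let $d\ge9$ and $k=2^d$. For integers $s<t$, write $(s,t]=\{s+1,\dots,t\}$. A *dyadic interval* is a subset of $[k]$ of the form $(a2^j,(a+1)2^j]$, where $a$ is an integer and $0\le j\le d$. Two dyadic intervals are either disjoint or nested.

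Let $g$ be a real function defined on a subset $D$ of $[k]$. We say that the dyadic interval $(s,t]$ *fits* $g$ if $t\in D$ and

$$g(\beta)\ge g(t)\iff\beta>s\qquad\text{for all }\beta\in D.$$

**Lemma 2** *The sum of the cardinalities of the dyadic intervals that fit $g$ is less than $2k$.*

**Proof:** Let $I=(s,t]$ and $I'=(s',t']$ both fit $g$.

- If $I'\subseteq I$, then $t'>s$ and $t>s'$. Hence $g(t')\ge g(t)$ and $g(t)\ge g(t')$, so $g(t)=g(t')$.
- If $I$ and $I'$ are disjoint, say $t\le s'$, then $g(t)<g(t')$.

It follows that a fitting interval $I$ cannot contain two disjoint fitting intervals. The fitting intervals contained in $I$ are therefore nested. Their cardinalities are distinct powers of two, and so add up to less than $2|I|$. Summing over the maximal fitting intervals, which are disjoint, proves the lemma. ∎

Put $M=k^2$ and $P=[M]\times[kM]$. Let $L$ be the set of lines $\{(i,y):y=\beta i+c\}$, with $\beta\in[k]$ and $c\in\mathbb Z$, that contain a point of $P$. The slope of $\ell\in L$ is denoted by $\beta(\ell)$. Each point of $P$ lies on exactly one line of each slope in $[k]$. Since $|c|\le kM-1$ for every line of $L$, we have

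$$|P|=k^5,\qquad |L|+1\le 2k^4.\tag{3}$$

A *marking* assigns a dyadic interval $(s_p,t_p]$ to each $p\in P$. Given a marking, let $\ell_p$ be the line through $p$ with slope $t_p$. A *ranking* is a real function $f$ defined on a subset $L_f$ of $L$. A point $p$ *agrees* with $f$ if $\ell_p\in L_f$ and

$$f(\ell)\ge f(\ell_p)\iff\beta(\ell)>s_p\qquad\text{for all }\ell\in L_f\text{ through }p.\tag{4}$$

Because there are many more points than lines, one marking can be chosen to work against all rankings.

**Lemma 3** *There is a marking such that, for every ranking $f$, fewer than $6|P|/(d+1)$ points agree with $f$.*

**Proof:** Mark the points independently, choosing the dyadic interval $I$ with probability $|I|/(k(d+1))$. These probabilities add up to $1$, since the intervals of each of the $d+1$ cardinalities partition $[k]$. Put $\theta=2/(d+1)$.

Fix a ranking $f$. For $p\in P$, let $g_p(\beta)$ be the value of $f$ on the line through $p$ with slope $\beta$, whenever this value is defined. The function $g_p$ does not depend on the marking, and $p$ agrees with $f$ exactly when $(s_p,t_p]$ fits $g_p$. These events are independent, and by Lemma 2 each has probability less than $\theta$. If $X$ is the number of points that agree with $f$, then $\mathbb E[2^X]\le(1+\theta)^{|P|}\le 4^{\theta|P|}$. Markov's inequality gives

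$$\Pr\big[X\ge3\theta|P|\big]\le2^{-\theta|P|}=2^{-2k^5/(d+1)}.$$

Agreement depends only on $L_f$ and on the relative order of the values of $f$. It is thus enough to consider rankings with values in $[|L|]$. By (3), their number is at most

$$(|L|+1)^{|L|}\le2^{2k^4(4d+1)}.$$

For $d\ge9$ we have $k=2^d>(d+1)(4d+1)$. By the union bound, with positive probability $X<3\theta|P|$ holds for all rankings at once. ∎

The next lemma provides the cycles and cuts of the grid. It reduces the size of their intersections to counting changes in a $0/1$ sequence.

**Lemma 4** *Let $r\ge4$ be even and let $w_1,\dots,w_r\ge2$ be integers. Let $\Gamma$ be a grid with at least $w_1+w_3+\dots+w_{r-1}$ columns and at least $w_2+w_4+\dots+w_r$ rows. There are edges $e(i,a)$ of $\Gamma$, for $i\in[r]$ and $a\in[w_i]$, and for each $\mathbf a=(a_1,\dots,a_r)\in\prod_i[w_i]$ a cycle $C(\mathbf a)$ through $e(1,a_1),\dots,e(r,a_r)$, with the following property.*

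*For every choice of thresholds $\tau_i^-,\tau_i^+\in[w_i-1]$, $i\in[r]$, there is a node set $S$ such that, for every $\mathbf a$,*

*(i) $e(i,a_i)\in\delta(S)$ if and only if $\alpha_i^-\ne\alpha_i^+$;*

*(ii) $|C(\mathbf a)\cap\delta(S)|$ is the number of changes in the cyclic sequence $\alpha_1^-,\alpha_1^+,\alpha_2^-,\alpha_2^+,\dots,\alpha_r^-,\alpha_r^+$.*

*Here $\alpha_i^\pm=\mathbf 1[a_i\le\tau_i^\pm]$, where $\mathbf 1[\cdot]$ is the indicator of a condition.*

**Proof:** Let $r=2\rho$, and take indices $i$ modulo $r$. Take consecutive groups of columns $X_1,\dots,X_\rho$ from left to right, with $|X_j|=w_{2j-1}$. Take consecutive groups of rows $Y_1,\dots,Y_\rho$ from bottom to top, with $|Y_j|=w_{2j}$. We call $X_j$ *bundle* $2j-1$ and $Y_j$ *bundle* $2j$, and we call their columns or rows *tracks*. Let $B_i$ be the block of nodes in which bundles $i$ and $i+1$ cross:

$$B_{2j-1}=X_j\times Y_j\quad(j\le\rho),\qquad B_{2j}=X_{j+1}\times Y_j\quad(j<\rho),\qquad B_r=X_1\times Y_\rho.$$

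$$\begin{array}{c|ccc} Y_3 & B_6 & \leftarrow & B_5\\ Y_2 & \downarrow & B_3 & B_4\\ Y_1 & B_1 & B_2 & \\ \hline & X_1 & X_2 & X_3\end{array}$$

Figure 1: The blocks for $r=6$.

We travel along bundle $i$ from $B_{i-1}$ to $B_i$, and number its tracks $1,\dots,w_i$ from left to right with respect to the direction of travel. The node of $B_i$ on track $a$ of bundle $i$ and track $b$ of bundle $i+1$ is written $(a,b)$.

The part of track $a$ of bundle $i$ that runs from its last node in $B_{i-1}$ to its first node in $B_i$ is called a *link*. Let $e(i,a)$ be the first edge of this link. Links are single edges, except possibly in bundles $1$ and $r$. There the inner nodes lie in the sets $X_1\times Y_j$ and $X_j\times Y_\rho$, respectively, with $1<j<\rho$. Thus the blocks and the interiors of the links are pairwise disjoint. Following track $a_i$ in each bundle $i$, and turning at the node $(a_i,a_{i+1})$ of $B_i$, gives an elementary cycle $C(\mathbf a)$.

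Given the thresholds, label the nodes as follows, and let $S$ be the set of nodes with label $1$.

- The node $(a,b)$ of $B_i$ receives the minimum of $\mathbf 1[a\le\tau_i^+]$ and $\mathbf 1[b\le\tau_{i+1}^-]$ if the route turns left in $B_i$. It receives their maximum if the route turns right.
- An inner node of link $a$ of bundle $i$ receives $\mathbf 1[a\le\tau_i^+]$.
- Every other node receives $0$.

Consider the part of $C(\mathbf a)$ in $B_i$. At a left turn it goes straight from $(a_i,1)$ to $(a_i,a_{i+1})$, and then straight to $(1,a_{i+1})$. All thresholds are at least $1$, so its first label is $\alpha_i^+$ and its last label is $\alpha_{i+1}^-$. The labels are nonincreasing up to the turn, where the label is $\min(\alpha_i^+,\alpha_{i+1}^-)$, and nondecreasing afterwards.

At a right turn it goes from $(a_i,w_{i+1})$ to $(a_i,a_{i+1})$, and then to $(w_i,a_{i+1})$. Each threshold is smaller than the width of its bundle, so the first and last labels are again $\alpha_i^+$ and $\alpha_{i+1}^-$. The labels are nondecreasing up to the turn, where the label is $\max(\alpha_i^+,\alpha_{i+1}^-)$, and nonincreasing afterwards.

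In both cases, exactly $|\alpha_i^+-\alpha_{i+1}^-|$ edges of this part belong to $\delta(S)$. It also follows that link $a_i$ of bundle $i$ starts with label $\alpha_i^-$, while all its other nodes have label $\alpha_i^+$. This proves (i) and (ii). ∎

We can now combine the four lemmas.

**Proof of Theorem 1:** Suppose first that $G$ is the $5q\times5q$ grid $\Gamma$. Put $d=\lfloor(\log_2q)/5\rfloor$, so that $d\ge9$ and $k^5\le q$. Fix a marking as in Lemma 3. Apply Lemma 4 with

$$r=M+2,\qquad w_1=\dots=w_M=6kM,\qquad w_{M+1}=w_{M+2}=q+1.$$

This requires $3k^5+q+1\le5q$ rows and as many columns.

*The inequalities.* For $p=(j,y)\in P$ and $u=(u_1,u_2)\in[q]^2$, define $\mathbf a$ by

$$a_i=2kM+2y+(2s_p+1)(i-j)\quad(i\in[M]),\qquad a_{M+1}=q+2-u_1,\qquad a_{M+2}=u_2.$$

Since $0\le s_p<k$, we have $|(2s_p+1)(i-j)|<2kM$. Hence $a_i\in[w_i]$ for all $i$. Let

$$h_{p,u}(x)=x(C(\mathbf a))-2x_{e(j,a_j)}.$$

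The inequality $h_{p,u}\ge0$ is one of the inequalities (2), and it is tight at the cut vector $0$.

*The cuts.* Let $\ell\in L$ have equation $y=\beta i+c$, and let $v=(v_1,v_2)\in[q]^2$. For $i\in[M]$ put $z_i=2kM+2(\beta i+c)$. As $\ell$ contains a point of $P$, we have $2\le z_i<6kM$. Set

$$(\tau_i^-,\tau_i^+)=\begin{cases}(z_i-1,\ z_i)&\text{if the point } p'=(i,\beta i+c)\text{ lies in } P\text{ and }\beta>s_{p'},\\ (z_i,\ z_i-1)&\text{otherwise.}\end{cases}$$

Set also $\tau_{M+1}^\pm=q+1-v_1$ and $\tau_{M+2}^\pm=v_2$. Let $x^{\ell,v}$ be the cut vector given by Lemma 4 for these thresholds.

*The slacks.* We claim that, whenever $p$ lies on $\ell$,

$$h_{p,u}(x^{\ell,v})=\begin{cases}2\cdot\mathbf 1[u_1\le v_1\text{ and }u_2\le v_2]&\text{if }\beta(\ell)>s_p,\\ 2\cdot\mathbf 1[u_1>v_1\text{ and }u_2>v_2]&\text{if }\beta(\ell)\le s_p.\end{cases}\tag{5}$$

Let $p=(j,y)$ and $\beta=\beta(\ell)$. Since $y=\beta j+c$, we have

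$$a_i-z_i=(2s_p+1-2\beta)(i-j)\qquad(i\in[M]).$$

For $i\ne j$ this is nonzero, so $\alpha_i^-=\alpha_i^+=\mathbf 1[a_i<z_i]$. For $i=j$ we have $a_j=z_j$, and the point $p'$ in the definition of $\tau_j^\pm$ is $p$. In the last two bundles, $\alpha_{M+1}^\pm=\gamma_1$ and $\alpha_{M+2}^\pm=\gamma_2$, where $\gamma_1=\mathbf 1[u_1>v_1]$ and $\gamma_2=\mathbf 1[u_2\le v_2]$. There are two cases.

- If $\beta>s_p$, the cyclic sequence of Lemma 4 is $0,\dots,0,1,\dots,1,\gamma_1,\gamma_1,\gamma_2,\gamma_2$, with the first change between $\alpha_j^-$ and $\alpha_j^+$. It has four changes if $(\gamma_1,\gamma_2)=(0,1)$, and two otherwise.
- If $\beta\le s_p$, the sequence is $1,\dots,1,0,\dots,0,\gamma_1,\gamma_1,\gamma_2,\gamma_2$, with the first change at the same place. It has four changes if $(\gamma_1,\gamma_2)=(1,0)$, and two otherwise.

In both cases $e(j,a_j)$ belongs to the cut, so $h_{p,u}(x^{\ell,v})$ is the number of changes minus $2$. This proves (5).

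*The compatible sets.* Apply Lemma 1 with $T=P\times[q]^2$, associating with $(p,u)$ the function $h_{p,u}$ and the point $x^{\ell_p,u}$. Since $\beta(\ell_p)=t_p>s_p$, equation (5) gives $h_{p,u}(x^{\ell_p,u})=2$, as required.

Let $R\subseteq T$ be compatible. If $(p,u),(p',u')\in R$ and $\ell_p=\ell_{p'}$, then the first case of (5), applied in both directions, gives $u=u'$. Consequently each point $p$ occurs in at most one element of $R$, and

$$f(\ell_p)=u_1\qquad\text{for }(p,u)\in R$$

is a well-defined ranking on $L_f=\{\ell_p:(p,u)\in R\}$.

Let $(p,u)\in R$, and let $\ell\in L_f$ pass through $p$. Write $\ell=\ell_{p'}$ with $(p',u')\in R$. By compatibility, $h_{p,u}(x^{\ell,u'})>0$. By (5), we have $u_1'\ge u_1$ if $\beta(\ell)>s_p$, and $u_1'<u_1$ otherwise. This is condition (4), so $p$ agrees with $f$.

Lemma 3 now gives $|R|<6|P|/(d+1)$. Since $|T|=|P|q^2$, Lemma 1 yields

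$$\operatorname{xc}(Q)\ \ge\ \frac{(d+1)q^2}{6}\ \ge\ \frac{q^2\log_2q}{30}.$$

*Minors.* Finally, let $\Gamma$ be a minor of $G$. Choose disjoint connected node sets of $G$ representing the nodes of $\Gamma$, and one edge of $G$ representing each edge of $\Gamma$. A cycle of $\Gamma$ lifts to a cycle of $G$ made of the representing edges and of paths inside these sets. A node set of $\Gamma$ lifts to the union of the corresponding sets. No edge of the added paths belongs to a lifted cut. All values $h_{p,u}(x^{\ell,v})$ are therefore unchanged, and the same proof applies. ∎

Splitting each node of degree four into two adjacent nodes of degree three shows that the bound $\Omega(n\log n)$ also holds for a family of planar graphs of maximum degree three.

The proof also applies to multicommodity flows, another application of metric polyhedra. Let $\operatorname{FLOW}(G)$ be the cone of pairs $(\kappa,\mu)\in\mathbb R_+^E\times\mathbb R_+^E$ for which one can simultaneously route, for every edge $e$, a fractional flow of value $\mu_e$ between the ends of $e$, within the capacities $\kappa$.

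**Corollary 1** *If $G$ is the square grid with $n$ nodes, then $\operatorname{xc}(\operatorname{FLOW}(G))=\Omega(n\log n)$.*

**Proof:** Exchange the roles of cycles and cuts. For each cut, the function $\kappa(\delta(S))-\mu(\delta(S))$ has minimum $0$ over $\operatorname{FLOW}(G)$. For each cycle $C$ and each $e\in C$, unit capacities on $C\setminus\{e\}$ and a unit demand on $e$ give a point of $\operatorname{FLOW}(G)$. The value of the function at this point is the slack of the corresponding inequality (2) at the cut vector of $S$. The matrix of values in Lemma 1 is thus transposed, which does not change the compatible sets. ∎

Giving the same total weight to each dyadic scale, as in Lemmas 2 and 3, is a classical device. Sparse structures with connections at all dyadic scales appear in Erdős et al. (1975). The closest use for extended formulations that we know is due to Pelleriti and Pokutta (2026). In the first version of their paper, they obtain $\Omega(n^2\log n)$ for the spanning tree polytope of $K_n$ by showing that a rectangle is effective at essentially one scale. The additional difficulty here is planarity: our argument controls the slack only for incident pairs of a point and a line. Lemma 3 shows that these few pairs suffice, in a configuration whose size is polynomial in $k$.

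## 3 Linear size formulations for $\operatorname{MET}(G)$ and $\operatorname{METP}(G)$ in minor-closed classes

The construction of Nguyen et al. (2017a) adds edges to a series-parallel graph until all chordless cycles are triangles. By standard properties of chordal graphs, the same idea works for any fixed treewidth. We record this for completeness; see Kolman et al. (2020) for general results of this kind on $0/1$ polytopes.

**Proposition 1** *If $G$ has treewidth at most $t$, then $\operatorname{MET}(G)$ and $\operatorname{METP}(G)$ have extended formulations with at most $tn$ variables and $2t^2n$ inequalities.*

**Proof:** There is a chordal graph $G'\supseteq G$ on $V$ whose cliques have at most $t+1$ nodes. In a perfect elimination ordering of $G'$, each node has at most $t$ later neighbours. Hence $G'$ has at most $tn$ edges and $\binom t2n$ triangles. All its chordless cycles are triangles, so $\operatorname{METP}(G')$ is defined by at most $4\binom t2n+2tn=2t^2n$ inequalities.

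By Barahona (1993), both $\operatorname{METP}(G')$ and $\operatorname{METP}(G)$ are coordinate projections of $\operatorname{METP}(K_n)$. The former therefore projects onto the latter. The same argument applies to $\operatorname{MET}(G)$. ∎

**Remark 1** The max-cut instances associated with the series-parallel quadratic programs of Barahona (1986) are series-parallel graphs with one additional node. They have treewidth at most $3$, so they are covered by Proposition 1.

Theorem 1 shows that no other minor-closed class can be reached, whatever the construction.

**Theorem 2** *For a minor-closed class $\mathcal G$ of graphs, the following are equivalent:*

*(a) $\mathcal G$ has bounded treewidth;*

*(b) $\operatorname{xc}(\operatorname{MET}(G))=O(n)$ for $G\in\mathcal G$;*

*(c) $\operatorname{xc}(\operatorname{METP}(G))=O(n)$ for $G\in\mathcal G$.*

*If they fail, then $\mathcal G$ contains arbitrarily large graphs for which both polyhedra require size $\Omega(n\log n)$.*

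**Proof:** By Proposition 1, (a) implies (b) and (c). Robertson and Seymour (1986) proved that, for each grid, the graphs that do not have it as a minor have bounded treewidth. If (a) fails, $\mathcal G$ thus contains every square grid, and Theorem 1 applies. ∎

## 4 A quadratic lower bound for graph partitioning in series-parallel graphs

Let the nodes of $G$ have positive weights $\omega_v$, and let $W$ be a capacity. Graph partitioning with knapsack constraints asks for a partition of $V$ into clusters of weight at most $W$ that minimizes the cost of the edges between clusters. It is one of the problems treated by Nguyen et al. (2017b). Its triangle relaxation is

$$x\in\operatorname{MET}(K_n),\qquad \omega_u+\sum_{v\ne u}\omega_v(1-x_{uv})\le W\quad\text{for all }u\in V.\tag{6}$$

Only the edges of $G$ carry costs. We therefore consider the projection of (6) on $\mathbb R^E$, denoted by $\operatorname{PART}(G,\omega,W)$.

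For $x\in\mathbb R_+^E$, let $\operatorname{dist}_x$ be the shortest path distance in $G$ with edge lengths $x$. Define the *load* of a node $u$ as

$$\Lambda_u(x)=\sum_{v\in V}\omega_v\,\big(1-\operatorname{dist}_x(u,v)\big)_+ .$$

**Lemma 5** *A vector $x$ belongs to $\operatorname{PART}(G,\omega,W)$ if and only if $x\in\operatorname{MET}(G)$ and $\Lambda_u(x)\le W$ for all $u\in V$.*

**Proof:** Suppose that $x$ extends to a solution $\bar x$ of (6). Then $x\in\operatorname{MET}(G)$ and $\bar x_{uv}\le\min(1,\operatorname{dist}_x(u,v))$, so every load is at most $W$. Conversely, if $x\in\operatorname{MET}(G)$, then $\bar x_{uv}=\min(1,\operatorname{dist}_x(u,v))$ extends $x$ and lies in $\operatorname{MET}(K_n)$. For this extension, the left-hand side of the constraint for $u$ in (6) equals $\Lambda_u(x)$. ∎

For connected $G$, Nguyen et al. (2017b) show that $O(nm)$ triangle inequalities give the same relaxation. This yields size $O(n^2)$ for trees and series-parallel graphs. We show that this order is the best possible.

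For $q\ge2$, let $T_q$ be the tree with a root $o$, paths $o\,a_i\,c_i$ for $i\in[q]$, and edges $o\,b_j$ for $j\in[q]$. Let $T_q'$ be obtained by joining a new node $o'$ to all the leaves of $T_q$. It consists of $2q$ internally disjoint paths from $o$ to $o'$, so it is a 2-connected, two-terminal series-parallel graph. The two graphs have $3q+1$ and $3q+2$ nodes. Give weight $2q$ to each $a_i$ and weight $1$ to every other node, and let $W=2q+1$.

**Theorem 3** *For $G=T_q$ and for $G=T_q'$, with these weights and this capacity,*

$$\operatorname{xc}(\operatorname{PART}(G,\omega,W))\ \ge\ q^2\ \ge\ (n-2)^2/9.$$

**Proof:** Put $\varepsilon=1/(2q)$. For $(i,t)\in[q]^2$, define $x=x^{i,t}$ by

$$\begin{aligned}
&x_{ob_j}=0\quad(j<t), && x_{ob_j}=\varepsilon\quad(j\ge t),\\
&x_{oa_i}=1, && x_{a_ic_i}=0,\\
&x_{oa_l}=1-\varepsilon\quad(l\ne i), && x_{a_lc_l}=t\varepsilon\quad(l\ne i).
\end{aligned}$$

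In $T_q'$, the edges at $o'$ have value $1$. All values lie in $[0,1]$, and every cycle of $T_q'$ contains two edges at $o'$. Hence $x\in\operatorname{MET}(G)$.

Every node $c_l$, $l\in[q]$, is at distance at least $1$ from $o$. Any two of the nodes $a_l$ are at distance at least $1$ from each other. The loads are therefore as follows.

- The nodes $a_i$ and $c_i$ have load $2q+1$.
- For $l\ne i$, the node $a_l$ has load $2q+(1-t\varepsilon)+\varepsilon+(t-1)\varepsilon=2q+1$. The four terms come from $a_l$, $c_l$, $o$ and $b_1,\dots,b_{t-1}$.
- For $l\ne i$, the node $c_l$ has load $1+2q(1-t\varepsilon)\le2q+1$.
- The nodes $o$ and $b_j$ have load at most $(q+1)+(q-1)2q\varepsilon=2q$.
- The node $o'$, if present, has load $1$.

By Lemma 5, $x^{i,t}\in\operatorname{PART}(G,\omega,W)$.

Now let $x$ be any point of $\operatorname{PART}(G,\omega,W)$. Keeping only the nodes $a_i,c_i,o,b_1,\dots,b_t$ in the load of $a_i$, we obtain

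$$2q+(1-x_{a_ic_i})+(1-x_{oa_i})+\sum_{j\le t}(1-x_{oa_i}-x_{ob_j})\ \le\ \Lambda_{a_i}(x)\ \le\ 2q+1.$$

The function

$$h_{i,t}(x)=x_{a_ic_i}-(t+1)(1-x_{oa_i})+\sum_{j\le t}x_{ob_j}$$

is thus nonnegative on $\operatorname{PART}(G,\omega,W)$. Substitution gives

$$h_{i,t}(x^{i',t'})=\begin{cases}\varepsilon\,(t+1-t')_+&\text{if }i=i',\\ \varepsilon\,(t'-t-1)_+&\text{if }i\ne i'.\end{cases}\tag{7}$$

In particular, $h_{i,t}(x^{i,t})>0$, and $h_{i,t}$ vanishes at $x^{i',t}$ for $i'\ne i$. Lemma 1 therefore applies with $T=[q]^2$.

Take two distinct pairs $(i,t)$ and $(i',t')$. If $i=i'$, we may assume that $t<t'$. If $i\ne i'$, we may assume that $t'\le t$. In both cases (7) gives $h_{i,t}(x^{i',t'})=0$. Every compatible set thus has at most one element, and Lemma 1 gives the bound $q^2$. ∎

**Remark 2** Quadratic size is still needed if one only wants to preserve the value of the relaxation. Let $Q\subseteq\mathbb R^E$ be a polyhedron with the same minimum as $\operatorname{PART}(G,\omega,W)$ for every nonnegative cost vector. Then $Q+\mathbb R_+^E=\operatorname{PART}(G,\omega,W)+\mathbb R_+^E$. The variables have nonnegative coefficients in each $h_{i,t}$, so the proof above applies to this sum. The sum has a formulation of size $\operatorname{xc}(Q)+m$, and hence $\operatorname{xc}(Q)\ge q^2-m$.

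The pairs used in Theorem 3 form a fooling set whose size is quadratic in the dimension. For earlier matrices with fooling sets of size quadratic in their rank, see Friesen et al. (2015).

## 5 Conclusions

We have established two limits on the linear-size formulations known for series-parallel graphs. For the metric polyhedra, linear size extends to every class of bounded treewidth and to no other minor-closed class. The homogeneous cycle inequalities of the square grid already force size $\Omega(n\log n)$. Thus the theorem of Williams on planar spanning trees has no analogue for the cut cone or for multicommodity flow feasibility. For graph partitioning with knapsack constraints, the triangle relaxation has worst-case extension complexity $\Theta(n^2)$ on trees and on series-parallel graphs.

The planar bound is asymptotic, and we do not prove a matching upper bound. The partitioning bound uses unequal node weights. It concerns formulations of the same strength as (6), and does not exclude smaller formulations for unit weights or for other relaxations of the same integer problem.
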